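# THE NUMBER OF EXTREME FLOWS IN AN ARBORESCENCE

Claude

*Autonomous unpublished manuscript*

Lower and upper bounds on nested partial sums of $n$ variables define the polytopes over which Glover optimized in "Flows in Arborescences." This paper determines how many extreme points such a polytope can have. The maximum is

$$V_n=\frac{(1+\sqrt3)^{n+1}-(1-\sqrt3)^{n+1}}{2\sqrt3},$$

which equals $6, 16, 44, 120$ for $n=2,3,4,5$. With suitable bounds it is attained on every binary arborescence, whatever its shape, and on no other arborescence. The same bounds maximize the number of faces of every dimension. These numbers are also independent of the shape, and no capacitated series-parallel network with $n$ independent cycles exceeds them.

If all lower bounds are zero, the maximum does depend on the shape, but for every binary arborescence it lies between $\frac12(5/2)^n$ and $(5/2)^n$. If a fixed number $r$ of arbitrary linear inequalities is added to the two-sided system, the maximum over all arborescences and all data has order $n^{r/2}(1+\sqrt3)^n$.

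## 1. Introduction

Glover's algorithm [6] for a maximum weight flow in an arborescence uses only the ranking and the signs of the $n$ weights. There are $(n+1)!$ such patterns. We ask how many different optimal flows they can produce, or equivalently, how many extreme points the feasible region can have.

The answer is obtained in two steps. First, widening all bounds by a common amount is shown never to decrease the number of faces, provided the data are in general position. The worst case therefore occurs when all capacities are nearly equal. Second, the faces in this case are counted by a recursion over the arborescence. The rule for combining two branches turns out to be associative, so the shape of the arborescence drops out.

The count is then extended to series-parallel networks and to two variants treated in [6], those with zero lower bounds and with an additional linear constraint.

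## 2. Notation and Problem Statement

We keep the notation of [6]. The sets $S_1,\dots,S_m$ are distinct nonempty subsets of $\{1,\dots,n\}$, $n\ge2$, any two of which are disjoint or nested. They are indexed so that $S_j=\{j\}$ for $j\le n$, $S_m=\{1,\dots,n\}$, and $S_p\subset S_q$ implies $p<q$. With $f_k=\sum_{j\in S_k}x_j$ and finite bounds, the constraints are

$$L_k\le f_k\le U_k,\qquad k=1,\dots,m. \tag{1}$$

Problem I of [6] maximizes $Ax$ subject to (1). Problems II–IV optimize one of the $f_k$ subject to (1) and

$$Ax\ge a_0. \tag{2}$$

The requirement $L_k\ge0$ of [6] can always be met by translating $x$, so we omit it.

The family is *binary* if each set other than a singleton is the disjoint union of two smaller sets of the family, that is, if $m=2n-1$. Any family can be made binary, without changing the region, by adding sets with very wide bounds.

Our problem is to choose the data so that the region has as many vertices (extreme points), or as many nonempty faces of a given dimension, as possible. The answer involves the polynomials

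$$H_{-1}=0,\qquad H_0=1,\qquad H_n=(1+t)H_{n-1}+2tH_{n-2}.$$

These enumerate the tilings of a strip of length $n$ by squares of weight $1+t$ and dominoes of weight $2t$. Hence

$$H_n=\sum_k\binom{n-k}{k}(2t)^k(1+t)^{n-2k}, \tag{3}$$

$$H_{p+q}=H_pH_q+2tH_{p-1}H_{q-1}\qquad(p,q\ge0), \tag{4}$$

and $H_n(1)=V_n$. We write $\preceq$ for coefficientwise inequality.

Exact counts are known for several related systems. Upper bounds on the initial sums of nonnegative variables give the polytope of Stanley and Pitman [14], generically a combinatorial cube; see [4] for a generalization. Gordon and Petrov [7] bound all consecutive sums by a generic metric and obtain $\binom{2n}{n}$ vertices. O'Neil [11] finds the largest number of edges of a cube that a hyperplane can cut.

The closest work concerns symmetric edge polytopes. If the variables are ordered so that each $S_k$ is an interval, a binary family becomes a triangulation of an $(n+1)$-gon. The convex hull of the constraint normals is then the symmetric edge polytope of that triangulation. A formula of Ohsugi and Tsuchiya [10] gives $H_n$ as its $h^*$-polynomial when the triangulation is a fan, which corresponds to a chain of sets.

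The tools of §4 are also established ones: flips of simple polytopes [9], and the link between unimodular triangulations and lattice point counts [1], [2]. The inequality obtained there is related to Stanley's monotonicity theorem [13], and we prove it directly. The results that appear to be new are Theorem 3 for arbitrary shapes, and Theorems 4–6.

## 3. A Network Representation

We consider networks with one source and one sink, and write $s(x)$ for the value of a flow $x$. Negative flows are permitted. The *dimension* of a network is that of its space of flows. *Composite networks* are built by three rules.

(i) A single arc is composite and has dimension 1.

(ii) The *join* of two composite networks places them in parallel and follows them with one new arc. Dimensions $p,q$ give dimension $p+q$.

(iii) The *series connection* identifies the sink of one with the source of the other. Dimensions $p,q$ give dimension $p+q-1$.

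A binary arborescence, with its sources merged, is a network built by (i) and (ii) alone. The flow on its arc $k$ is $f_k$.

In any composite network, identify the two terminals and use as coordinates the flows on the arcs outside a spanning tree. For an arborescence we use the $x_j$. The capacity constraints then take the form

$$Cx\le b,\qquad x\in\mathbb R^n, \tag{5}$$

where $C$ is totally unimodular. We need two standard consequences for its rows $c_i$ [12, Chapter 19]:

(a) A minimal dependent set of rows, called a *circuit*, satisfies a linear relation with coefficients $\pm1$.

(b) Any $n$ independent rows form a basis of $\mathbb Z^n$, and every row has coefficients $0,\pm1$ in this basis.

## 4. The Effect of Widening the Bounds

A set of constraints is *tight* if all its members hold with equality at some one feasible point. A feasible system is *nondegenerate* if every tight set is linearly independent. A bounded nondegenerate system defines a simple polytope of dimension $n$, whose faces of dimension $n-j$ correspond to the tight sets of size $j$. Put $F(y)=\sum_{J\text{ tight}}y^{|J|}$.

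Rank the vertices by a linear function without ties. Let $\mathrm{up}(v)$ and $\mathrm{dn}(v)$ count the edges ascending and descending from $v$. The faces with highest vertex $v$ correspond to the sets of descending edges at $v$. Thus

$$F(y)=\sum_v y^{\mathrm{up}(v)}(1+y)^{\mathrm{dn}(v)},\qquad h(t):=(1-t)^nF\Big(\frac t{1-t}\Big)=\sum_v t^{\mathrm{up}(v)}. \tag{6}$$

This is the usual $h$-polynomial. Its coefficients are nonnegative and sum to the number of vertices. Reversing the ranking shows that they are symmetric. In a fixed dimension, $h\preceq h'$ implies $F\preceq F'$.

**LEMMA 1.** *Let any system of linear inequalities define a nonempty polytope $X$. If the right sides are relaxed by sufficiently small amounts, the new polytope $X'$ has at least as many faces of each dimension.*

*Proof.* By compactness, every set tight for $X'$ is tight for $X$. So every normal cone of $X'$ lies in a normal cone of $X$, and the normal fan of $X'$ subdivides that of $X$. A face of dimension $d$ has a normal cone of dimension $n-d$, and subdividing a fan does not reduce the number of cones of any dimension. ∎

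For the rest of this section, $C$ is any totally unimodular matrix for which $Cx\le0$ implies $x=0$. Call $b$ *generic* if its components are linearly independent over the rationals. Let $\mathbf 1$ be the vector of ones.

**THEOREM 1.** *Let $b$ be generic and let (5) be feasible. The system $Cx\le b+\lambda\mathbf 1$ is nondegenerate for $\lambda=0$ and for all but finitely many $\lambda>0$. Over these values of $\lambda$, every coefficient of its $h$-polynomial is nondecreasing.*

*Proof.* Divide each circuit $Z$ into $Z^+$ and $Z^-$ according to the signs in (a), with $p=|Z^+|\ge q=|Z^-|$. The slacks $\sigma_i=b_i+\lambda-c_ix$ satisfy

$$\sum_{Z^+}\sigma_i-\sum_{Z^-}\sigma_i=\sum_{Z^+}b_i-\sum_{Z^-}b_i+(p-q)\lambda. \tag{7}$$

The circuit can be tight only when the right side vanishes. This never happens if $p=q$. If $p>q$ it happens at one value $\lambda_Z$. By genericity these values are nonzero and distinct, which proves the first assertion.

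Let $K(\lambda)$ be the family of tight sets. For any $\lambda_0$, compactness gives $K(\lambda)\subseteq K(\lambda_0)$ when $\lambda$ is near $\lambda_0$. Conversely, let $J\in K(\lambda_0)$ be tight at $x$, and let $J'$ consist of all constraints tight at $x$. If $J'$ is independent, a small move of $x$ keeps it tight for nearby $\lambda$. In particular, $K(\lambda)$ can change only at the values $\lambda_Z$.

If $J'$ is dependent, then $\lambda_0=\lambda_Z$ and $Z$ is the only circuit in $J'$. For $\lambda$ near $\lambda_Z$, a small move of $x$ then realizes any small slacks on $J'$ that satisfy (7). Just above $\lambda_Z$, equation (7) requires a positive slack in $Z^+$, and any single one suffices. Just below $\lambda_Z$, the same is true of $Z^-$. Hence $K(\lambda)$ is obtained from $K(\lambda_Z)$ by deleting the sets containing $Z^+$ in the first case, and the sets containing $Z^-$ in the second.

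At $\lambda_Z$, a point where either $Z^+$ or $Z^-$ is tight has all of $Z$ tight, again by (7). Let $Y$ be the face consisting of these points. If $Y$ is empty, nothing changes. Otherwise the constraints outside $Z$ define $Y$ nondegenerately in an affine space of dimension $n-p-q+1$. Counting the two deleted families shows that $F$ increases across $\lambda_Z$ by

$$\big[y^q(1+y)^p-y^p(1+y)^q\big]F_Y(y).$$

By (6), $h$ increases by $(t^q+\dots+t^{p-1})\,h_Y(t)$, which has nonnegative coefficients. ∎

Call (5) *nearly uniform* if it is nondegenerate and $\sum_i|b_i-1|<1$. For a vertex with tight set $J$, let $x^J$ solve $c_ix=1$ for all $i\in J$. Define

$$\rho(A)=\max\{Ax: Cx\le\mathbf 1\},\qquad h_C(t)=(1-t)^n\sum_{A\in\mathbb Z^n}t^{\rho(A)}.$$

**THEOREM 2.** (i) *A nearly uniform system has $h$-polynomial $h_C$. For each of its vertices, $x^J$ is integral and satisfies $Cx^J\le\mathbf 1$.*

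(ii) *A feasible system (5) with generic $b$ has $h\preceq h_C$. For arbitrary $b$, the region (5) has no more faces of any dimension than a nearly uniform region.*

*Proof.* (i) Let $v$ be a vertex with tight set $J$. By (b), $x^J$ is integral, and for $l\notin J$,

$$c_lx^J\le c_lv+\sum_{i\in J}|b_i-1|\le b_l+\sum_{i\in J}|b_i-1|<2.$$

Hence $c_lx^J\le1$.

The normal cones of a simple polytope give each $A$ a unique expression $A=\sum_{i\in I}\mu_ic_i$ with $I$ tight and all $\mu_i>0$. By (b), $A$ is integral exactly when the $\mu_i$ are. Clearly $\rho(A)\le\sum\mu_i$, and equality is attained at $x^J$ for any vertex with $J\supseteq I$. Therefore

$$\sum_{A\in\mathbb Z^n} t^{\rho(A)}=\sum_{I\text{ tight}}\Big(\frac t{1-t}\Big)^{|I|},$$

and (6) gives $h=h_C$.

(ii) Apply Theorem 1. For large $\lambda$, dividing $x$ by $\lambda$ gives the nearly uniform system $Cx\le\mathbf 1+b/\lambda$. For arbitrary $b$, first pass to generic data by Lemma 1. ∎

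For an arborescence, an explicit nearly uniform system is

$$-1-\epsilon_k\le f_k\le1+\epsilon_k,\qquad \epsilon_k=2^{k-m-2},\qquad k=1,\dots,m. \tag{8}$$

Indeed, $2\sum\epsilon_k<1$, so the right side of (7) at $\lambda=0$ is nonzero when $p\ne q$. When $p=q$, the circuit involves distinct arcs, and the right side is a signed sum of distinct powers of 2, hence again nonzero. The argument still applies if all $\epsilon_k$ are scaled down by a common factor, or if the lower bounds with $k>n$ are removed.

## 5. Extreme Points and Faces for Problem I

**THEOREM 3.** *For any nested family and any bounds, the number of faces of dimension $n-j$ of the region (1) is at most the coefficient of $y^j$ in*

$$F_n(y)=\sum_k\binom{n-k}{k}\big(2y(1+y)\big)^k(1+2y)^{n-2k}.$$

*In particular, there are at most $V_n$ vertices. For every binary family, the bounds (8) give equality for all $j$. A family that is not binary always gives fewer than $V_n$ vertices.*

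Adding 2 to each $x_j$ in (8) and multiplying by $2^{m+1}$ gives an extremal system with positive integer bounds.

To prove the theorem we compute $h_C$ for composite networks. The intervals used below are those of Farris's method [5] for labeling a tree with least total variation.¹

Call a flow a *unit flow* if all its arc flows lie in $[-1,1]$. In a composite network the values $s(x)$ of unit flows fill exactly the interval $[-1,1]$. For an integral objective $A$, let $\varphi(s)$ be the maximum of $Ax$ over unit flows of value $s$. The unit flows form an integral polytope, as do those of value zero. Hence $\varphi$ is concave, is linear on $[-1,0]$ and on $[0,1]$, and takes integer values at $-1,0,1$.

Define the *height* $\gamma=\varphi(0)\ge0$ and the interval of slopes

$$I=[\varphi(1)-\varphi(0),\ \varphi(0)-\varphi(-1)].$$

Let the *width* $\omega$ be the length of $I$. Then

$$\rho(A)=\max\{\varphi(-1),\varphi(0),\varphi(1)\}=\gamma+\operatorname{dist}(0,I).$$

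Put two objectives in the same *class* if they differ by an integer multiple of the function $s$. Adding $\delta s$ translates $I$ by $\delta$ and preserves $\gamma$ and $\omega$. For a network of dimension $n$, define the following sums over classes:

$$M=(1-t)^{n-1}\sum t^\gamma,\qquad W=(1-t)^n\sum\omega\,t^\gamma.$$

Within one class, $\sum t^{\rho(A)}=t^\gamma\big(\omega+\frac{1+t}{1-t}\big)$. Writing $h$ for $h_C$, we obtain

$$h=W+(1+t)M. \tag{9}$$

**LEMMA 2.** *A single arc has $M=1$ and $W=0$. A series connection has*

$$M=M_1M_2,\qquad W=W_1M_2+M_1W_2.$$

*A join has*

$$M=W_1M_2+M_1W_2+(1+t)M_1M_2,\qquad W=W_1W_2+2tM_1M_2.$$

*Proof.* A single arc has one class, of height and width zero.

A class amounts to an integral objective on the flows of value zero. So the classes of a series connection are the pairs of classes of its parts. Since $\varphi=\varphi_1+\varphi_2$, heights and widths add.

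A class of a join consists of a class of each part, together with an integer fixing the position of $I_2$ relative to $I_1$. Before the new arc is added, the value function is $\max\{\varphi_1(s_1)+\varphi_2(s_2):s_1+s_2=s\}$ on $[-2,2]$. Its four slopes are the endpoints of $I_1$ and $I_2$ in decreasing order. The new arc retains the middle two. There are two cases.

1. The intervals meet. Then $I=I_1\cap I_2$ and $\gamma=\gamma_1+\gamma_2$. There are $\omega_1+\omega_2+1$ such positions. Their widths sum to $\omega_1\omega_2$, since each unit segment of $I_1$ coincides with each unit segment of $I_2$ in exactly one position.

2. The intervals are separated by a gap of length $d\ge1$. Then $I$ is the closed gap and $\gamma=\gamma_1+\gamma_2+d$. There are two such positions for each $d$.

Apart from the factor $t^{\gamma_1+\gamma_2}$, a pair of classes therefore contributes

$$\omega_1+\omega_2+\frac{1+t}{1-t}\ \text{ to }\sum t^\gamma,\qquad \omega_1\omega_2+\frac{2t}{(1-t)^2}\ \text{ to }\sum\omega\,t^\gamma.$$

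Summing over pairs gives the formulas. The same description shows inductively that there are finitely many classes of each height, so all the series are well defined. ∎

Put $R=h_1M_2+M_1W_2$. By (9), Lemma 2 can be restated as

$$(h,M)=\begin{cases}(h_1h_2+2tM_1M_2,\ R)&\text{for a join,}\\ (R,\ M_1M_2)&\text{for a series connection.}\end{cases} \tag{10}$$

*Proof of Theorem 3.* We claim that every binary arborescence of dimension $n$ has $h=H_n$ and $M=H_{n-1}$, and hence $W=2tH_{n-2}$. This holds for a single arc. For a join of parts of dimensions $p$ and $q$, equations (10) and (4) give

$$h=H_pH_q+2tH_{p-1}H_{q-1}=H_{p+q},$$

$$M=H_pH_{q-1}+2tH_{p-1}H_{q-2}=H_{p+q-1}.$$

By (3) and (6), the face polynomial corresponding to $H_n$ is $F_n$. Every family can be made binary, so Theorem 2 gives the upper bound and its attainment by (8).

For the last assertion, consider the convex body $Q=\{A\in\mathbb R^n:\rho(A)\le1\}$. The proof of Theorem 2(i) divides $Q$ into $h_C(1)$ simplices, each spanned by $0$ and the rows tight at a vertex, and each of volume $1/n!$. It also shows that the only integer points of $Q$ are $0$ and the rows of $C$. Adding a new set to the family therefore enlarges $Q$ strictly, and so increases $h_C(1)$. ∎

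¹ In that setting, the claim $h=H_n$ says that the number of integer leaf labelings of a given cost, up to translation, does not depend on the shape of a binary tree. Steel [15] proved such an invariance for labelings with two values.

## 6. Series-Parallel Networks

**THEOREM 4.** *Let a network have no $K_4$ minor and have $n$ independent cycles. For any prescribed supplies and any finite lower and upper capacities, its polytope of feasible flows has at most as many faces of dimension $n-j$ as the coefficient of $y^j$ in $F_n(y)$.*

*Proof.* We first show that a composite network of dimension $n$ has $h\preceq H_n$ and $M\preceq H_{n-1}$. By Lemma 2, all the polynomials $M$, $W$ and $h$ have nonnegative coefficients. Suppose the claim holds for parts of dimensions $p$ and $q$. Using (9) and then (4),

$$\begin{aligned}R&\preceq H_pM_2+H_{p-1}W_2=H_{p-1}h_2+2tH_{p-2}M_2\\&\preceq H_{p-1}H_q+2tH_{p-2}H_{q-1}=H_{p+q-1}.\end{aligned}$$

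Equation (4) also gives $h_1h_2+2tM_1M_2\preceq H_{p+q}$ and $M_1M_2\preceq H_{p+q-2}$. The claim follows from (10), and Theorem 2 then proves the theorem for composite networks.

In a general network, subtracting one feasible flow removes the supplies. The polytope is then a product over the blocks of the graph. Since (4) implies $F_pF_q\preceq F_{p+q}$, it suffices to treat one block. Bridges and loops are immediate.

In any other block with no $K_4$ minor, deleting an arc leaves a two-terminal series-parallel network between the ends of that arc [3]. Attach the deleted arc in series, and reverse arcs where necessary. Follow each parallel connection by a new arc with very wide bounds. This produces a composite network of the same dimension and with the same polytope. ∎

## 7. Zero Lower Bounds

The case $L_k=0$ has its own algorithm in [6, §6.2]. It also has its own growth rate.

**THEOREM 5.** *If $L_k=0$ for all $k$, the region (1) has at most $(5/2)^n$ vertices. Every binary family has upper bounds for which there are at least $\frac12(5/2)^n$.*

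We use an identity that will be needed again in §8. At a vertex with tight set $J$, the edge directions $u_i$, $i\in J$, are defined by $c_iu_i=-1$ and $c_lu_i=0$ for the other $l\in J$. Consequently

$$x^J=-\sum_{i\in J}u_i. \tag{11}$$

By (b), every $f_k(u_i)$ is $0$ or $\pm1$.

*Proof of Theorem 5.* We may assume the family is binary. The lower bounds with $k>n$ are redundant, and we discard them. By Theorem 2, the maximum is attained by (8) with those lower bounds removed. A translation puts this system in the required form.

Let $X_k$ be the polytope that this system defines on the variables of $S_k$, using only the sets contained in $S_k$. Give each vertex the *level* $\ell(v)=f_k(x^J)$, an integer not exceeding 1. By (11),

$$\ell(v)=\#\{\text{edges from }v\text{ decreasing }f_k\}-\#\{\text{edges from }v\text{ increasing }f_k\}. \tag{12}$$

Suppose $S_k$ is the disjoint union of $S_p$ and $S_q$. Then $X_k$ is obtained from $X_p\times X_q$ by imposing $f_k\le1+\epsilon_k$. Define levels on this product by the same formula $f_k(x^J)$. They are the sums of the levels in the factors, and (12) still holds.

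At each vertex of the product, (b) gives

$$|f_k(v)-\ell(v)|\le\sum_{i<k}\epsilon_i<\epsilon_k\le\tfrac14.$$

So the new constraint removes exactly the vertices of level 2. It creates one vertex, of level 1, on each edge joining a removed vertex to a retained one.

Sum (12) over the removed vertices. Edges between two removed vertices cancel, and each edge to a retained vertex contributes 1. Thus the number of new vertices is exactly twice the number removed.

Replacing one vertex of level 2 by two of level 1 preserves $\sum_v2^{\ell(v)}$. This sum is therefore multiplicative over joins. For a single variable it equals $2+\frac12$, so on $X_m$,

$$\sum_v2^{\ell(v)}=(5/2)^n.$$

Each term is at most 2, which gives the lower bound. Summing (12) over all vertices shows that the mean level is zero. By convexity the mean of $2^{\ell(v)}$ is at least 1, which gives the upper bound. ∎

## 8. Extreme Points for Problems II, III and IV

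Let $N_r(n)$ be the largest number of vertices of a region defined by (1) and $r$ further linear inequalities. The maximum is over all nested families on $n$ variables and all data. The region of Problems II–IV has $r=1$.

**THEOREM 6.** (i) *$N_1(n)\le(1+\frac12\sqrt n)V_n$. For all sufficiently large $n$, every binary family has data for which (1) and (2) give at least $\frac1{40}\sqrt n\,V_n$ vertices.*

(ii) *For each fixed $r$, $N_r(n)=\Theta\big(n^{r/2}(1+\sqrt3)^n\big)$ as $n\to\infty$.*

### 8.1 *Proof of the Upper Bounds.*

Make the family binary. By Lemma 1, we may relax all right sides so that those of (1) are generic and no dependent set of constraints holds with equality at any point. The polytope $X$ defined by (1) then has $h\preceq H_n$. Its intersection with $e\le r$ of the additional hyperplanes is empty or is a simple polytope of dimension $n-e$. Every vertex of the constrained region is a vertex of one of these $2^r$ sections.

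We use Khovanskii's method [8] for counting the faces of a section. Let a hyperplane miss the vertices of a simple polytope. Rank the vertices by a linear function that puts all vertices above the hyperplane higher than all those below it. A face is cut exactly when its highest vertex is above the hyperplane and its lowest vertex is not. Count the faces whose highest vertex is above, and subtract those whose lowest vertex is above. As in (6), the $h$-polynomial of the section is

$$h'(t)=\sum_{v\text{ above}}\frac{t^{\mathrm{up}(v)}-t^{\mathrm{dn}(v)}}{1-t}\preceq\frac{h(t)}{1-t}. \tag{13}$$

Let $T$ be a random variable with generating function $H_n(t)/V_n$. By (3), $T$ is a mixture of the variables $k+\mathrm{Bin}(n-2k,\frac12)$. So $T$ is symmetric about $n/2$, has variance at most $n/4$, and satisfies $E|T-n/2|^e=O(n^{e/2})$ for fixed $e$.

For one hyperplane, the equality in (13) gives

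$$h'(1)=\sum_{v\text{ above}}\big(n-2\,\mathrm{up}(v)\big)\le V_n\,E\max(n-2T,0)\le\tfrac12\sqrt n\,V_n.$$

Adding the at most $V_n$ vertices of $X$ proves the upper bound in (i).

After $e$ sections, (13) bounds the $h$-polynomial by $H_n/(1-t)^e$. By symmetry, the number of vertices is at most twice the sum of the coefficients of degree at most $n/2$. Since $\binom{d+e}{e}\le(d+1)^e$, this number is at most

$$2V_n\,E\big(|T-n/2|+1\big)^e=O(n^{e/2}V_n).$$

Summing over the sections proves the upper bound in (ii). ∎

### 8.2 *Proof of the Lower Bounds.*

Take any binary family with the bounds (8), with all $\epsilon_k$ scaled by a small factor $\eta>0$. The region has $V_n$ vertices. We cut it by a random hyperplane.

Write $\hat x=(-f_m,x_1,\dots,x_n)$. With its sources unmerged, the arborescence has $n+1$ end nodes and $n-1$ nodes of degree three. A flow with values $0,\pm1$ therefore consists of node-disjoint paths between end nodes.

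Each edge direction $u_i$ is such a flow. It spans the solutions of $n-1$ independent equations $f_k=0$, and each of its paths solves those equations. So it is a single path, and $\hat u_i$ is a difference of two unit vectors. By Theorem 2(i), $x^J$ is also such a flow. If it has $\kappa\ge1$ paths, then $\hat x^J$ has $\kappa$ entries $1$, $\kappa$ entries $-1$, and all other entries zero.

Few vertices have small $\kappa$. There are at most $\binom{n+1}{\kappa}^2$ choices of $x^J$. Its paths contain at most $n-1+\kappa$ arcs, and $J$ is determined by choosing $n$ of them. The number of vertices with a given $\kappa$ is therefore at most

$$\binom{n+1}{\kappa}^2\binom{n-1+\kappa}{\kappa-1}\le\binom{2n}{\kappa}^3\le\Big(\frac{6n}{\kappa}\Big)^{3\kappa}.$$

Since $600^{3/100}<5/4$, at most $n(5/4)^n$ vertices have $\kappa\le n/100$.

Let $\xi$ be a standard normal vector in $\mathbb R^{n+1}$. With probability one, the number of edges cut by $\xi\hat x=0$ is

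$$D=\tfrac12\sum_v\sum_{i\in J}\operatorname{sgn}(\xi\hat v)\operatorname{sgn}(-\xi\hat u_i),$$

because the two terms belonging to an edge sum to 2 if it is cut and to 0 otherwise. For two vectors whose angle has cosine $z$, the expected product of signs is $\frac2\pi\arcsin z$. Thus

$$E\,D=\frac1\pi\sum_v\sum_{i\in J}\arcsin z_i,$$

where $z_i$ is the cosine of the angle between $\hat v$ and $-\hat u_i$.

For fixed $J$, as $\eta\to0$ we have $v\to x^J$, and so $z_i\to-\hat x^J\cdot\hat u_i/(2\sqrt\kappa)$. These limits have absolute value at most $\kappa^{-1/2}$. By (11) their sum is $\sqrt\kappa$. Also $|\arcsin z-z|\le|z|^3$ on $[-1,1]$. There are finitely many $J$, so for small $\eta$ every inner sum is at least

$$\sqrt\kappa-n\kappa^{-3/2}-1.$$

This quantity is always at least $-n$, and it is at least $\sqrt n/10-O(1)$ when $\kappa>n/100$. As $V_n\ge2^n$, we obtain

$$E\,D\ge\Big(\frac1{10\pi}-o(1)\Big)\sqrt n\,V_n,$$

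uniformly over binary families. Some hyperplane cuts at least the expected number of edges. Use it as the boundary of (2). Each cut edge supplies a distinct vertex, which proves (i).

For (ii), the case $r=0$ is Theorem 3. For $r\ge1$, divide the variables into $r$ groups of nearly equal sizes $n_1,\dots,n_r$. Apply (i) to each group, and give the total sum very wide bounds. The region is a product with at least $\prod_i\frac1{40}\sqrt{n_i}\,V_{n_i}$ vertices, which has the required order. ∎

## 9. A Numerical Example

Let $n=3$, $S_4=\{1,2\}$ and $S_5=\{1,2,3\}$. Multiplying (8) by 64 and translating gives

$$0\le x_1\le130,\qquad0\le x_2\le132,\qquad0\le x_3\le136,$$

$$59\le x_1+x_2\le203,\qquad119\le x_1+x_2+x_3\le279.$$

Table 1 lists the $V_3=16$ extreme flows. The face polynomial is $F_3=1+10y+24y^2+16y^3$.

**TABLE 1**

| $(x_1,x_2)$ | Values of $x_3$ |
|---|---|
| $(0,59)$, $(59,0)$ | 60, 136 |
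| $(0,119)$, $(119,0)$ | 0 |
| $(0,132)$, $(130,0)$ | 0, 136 |
| $(11,132)$, $(130,13)$ | 136 |
| $(71,132)$, $(130,73)$ | 0, 76 |

For $n=4$ there are two binary shapes. Apart from the singletons and the full set, the chain has the sets $\{1,2\}$ and $\{1,2,3\}$, and the balanced family has $\{1,2\}$ and $\{3,4\}$. With two-sided bounds, both attain $F_4=1+14y+58y^2+88y^3+44y^4$.

With zero lower bounds they differ. By §7, the sum $\sum_vz^{\ell(v)}$ for a join is found by multiplying the sums for its parts and replacing $z^2$ by $2z$. Table 2 gives the resulting exact maxima. Each of the last two sums equals $(5/2)^4$ at $z=2$, as the proof of Theorem 5 requires.

**TABLE 2**

| Arborescence | $\sum_v z^{\ell(v)}$ | Most vertices, all $L_k=0$ | Most vertices, general bounds |
|---|---|---|---|
| $n=1$ | $z+z^{-1}$ | 2 | 2 |
| $n=2$ | $2z+2+z^{-2}$ | 5 | 6 |
| $n=3$ | $6z+2+3z^{-1}+z^{-3}$ | 12 | 16 |
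| $n=4$, chain | $14z+9+2z^{-1}+4z^{-2}+z^{-4}$ | 30 | 44 |
| $n=4$, balanced | $16z+4+4z^{-1}+4z^{-2}+z^{-4}$ | 29 | 44 |
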